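# A Short Analysis of Pure Exploration of Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the CGapExp algorithm, also known as CLUCB, identifies the best feasible set of arms with probability $1-\delta$ using $O\big(R^2\,\mathrm{width}(\mathcal M)^2\mathbf H\log(R^2\,\mathrm{width}(\mathcal M)^2\mathbf H\,n/\delta)\big)$ pulls after initialization. The algorithm, the confidence radii and the assumptions are unchanged, and the constants are explicit. The proof rests on a one-sided comparison of true and adjusted rewards that is checked one arm at a time. This comparison yields both correctness and the bound on the gap of a pulled arm. It replaces the incidence-vector calculus and the two-case argument of the original analysis.

## 1 Introduction

In combinatorial pure exploration, a learner samples individual arms in order to find the feasible set with the largest total mean. The main theorem of the manuscript [1] bounds the number of samples that the CGapExp algorithm needs for this task, for an arbitrary family of feasible sets. The algorithm was published under the name CLUCB by Chen, Lin, King, Lyu and Chen [2]. References to the original proof follow the numbering of [1].

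The hard step is to show that a pulled arm has gap at most $3\,\mathrm{width}(\mathcal M)$ times its confidence radius. The algorithm compares two candidate sets and pulls the most uncertain arm on which they disagree. The other arms may have far larger radii, and their errors must somehow be kept out of the bound. The original proof does this by expanding absolute values of incidence vectors as squares and bounding the cross terms with Hölder's inequality. It needs two separate arguments by contradiction, according to which candidate is right about the pulled arm [1, Lemma 15, Eqs. (52)–(70)].

We observe that the errors on those other arms all have the favorable sign and can be dropped (Lemma 3). It then suffices to find a set that lies between the two candidates, is nearly optimal for the adjusted rewards, and is wrong about the pulled arm. One exchange gives two nearly optimal sets that disagree on that arm, so one of them is wrong, and we never need to know which. The hard step reduces to two short displays (Lemma 4).

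### 1.1 Related Work

The closest work is the original analysis [1, 2]. We take from it the notion of exchange class, the statement of Lemma 4 with its constant 3, and the plan of summing bounds over arms. The two exchanges we use also occur in the first case of its Lemma 15, and the special case $X=M_t$ of our Lemma 3 occurs in its correctness proofs. Our contribution is the inequality for a general starting set $X$, together with the single direct argument that it permits. No lemma of [1] is assumed.

For the top-$K$ problem, confidence-bound algorithms of this kind go back to Kalyanakrishnan et al. [7] and Gabillon et al. [4]. Jiang et al. [6] improve the logarithmic factor of CLUCB by changing its confidence radii.

Huang et al. [5] obtain a comparable bound, with a compact analysis, for bounded rewards and a different algorithm, COCI. Their proof also uses the idea that only errors on a set of disputed arms matter. However, COCI examines the optimal solutions over the whole confidence box and pulls the most uncertain of *all* undecided arms. Their argument relies on this rule, which CGapExp does not follow. Cao and Krishnamurthy [3] exploit errors of a favorable sign in the analysis of another algorithm, based on elimination.

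**Notations.** Let $[n]=\{1,\dots,n\}$. For $v\in\mathbb R^n$ and $S\subseteq[n]$, we write $v(S)=\sum_{i\in S}v(i)$. The symmetric difference $S\triangle b$ is the result of *flipping* the arms of $b$ in $S$. Logarithms are natural, and $\log_+x=\log\max\{1,x\}$.

## 2 Pure Exploration of Combinatorial Bandits

**Problem formulation.** An instance consists of $n$ arms and a nonempty family $\mathcal M\subseteq2^{[n]}$ of feasible sets. A pull of arm $e$ returns an independent sample from an unknown distribution $\varphi_e$ with mean $w(e)$. For a known $R>0$, these distributions are $R$-sub-Gaussian:

$$\mathbb E_{Z\sim\varphi_e}\exp\big(\lambda(Z-w(e))\big)\le\exp(R^2\lambda^2/2)\qquad\text{for all }\lambda\in\mathbb R.$$

As in [1], the maximizer $M_*$ of $w(M)$ over $\mathcal M$ is taken to be unique. Given $\delta\in(0,1)$, the learner must output $\mathsf{Out}=M_*$ with probability at least $1-\delta$. Its cost is the total number $T$ of pulls.

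## 3 Algorithm, Exchange Class and Main Result

In this section, we recall the algorithm and the complexity measures of [1], and then state the theorem.

**Oracle.** The family $\mathcal M$ is accessed through a function $\mathrm{Oracle}(v)$ that returns some maximizer of $v(M)$ over $M\in\mathcal M$. Here and below, ties may be broken arbitrarily.

**Algorithm.** After $t$ pulls in total, let $T_t(e)$ be the number of pulls of arm $e$ and let $\bar w_t(e)$ be its empirical mean. Its confidence radius is

$$\mathrm{rad}_t(e)=R\sqrt{\frac{2\log(4nt^2/\delta)}{T_t(e)}}.\tag{1}$$

---

**Algorithm 1** CGapExp [1]

Pull every arm once. Then, in rounds $t=n,n+1,\dots$:

1. Compute $M_t=\mathrm{Oracle}(\bar w_t)$.
2. Set $\tilde w_t(i)=\bar w_t(i)-\mathrm{rad}_t(i)$ for $i\in M_t$, and $\tilde w_t(i)=\bar w_t(i)+\mathrm{rad}_t(i)$ for $i\notin M_t$.
3. Compute $\tilde M_t=\mathrm{Oracle}(\tilde w_t)$.
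4. If $\tilde w_t(\tilde M_t)=\tilde w_t(M_t)$, stop with $\mathsf{Out}=M_t$.
5. Otherwise, pull an arm $p_t$ of largest radius in $M_t\triangle\tilde M_t$.

---

### 3.1 Analysis

**Gap.** The gap of an arm is the least loss incurred by a feasible set that is wrong about that arm. The gaps determine the hardness $\mathbf H$:

$$\Delta_e=\min_{M\in\mathcal M:\ e\in M\triangle M_*}\big(w(M_*)-w(M)\big),\qquad\mathbf H=\sum_{e\in[n]}\Delta_e^{-2}.\tag{2}$$

If no such set exists, then $\Delta_e=\infty$ and $\Delta_e^{-2}=0$.

**Exchange class and the width of $\mathcal M$.** An *exchange class* for $\mathcal M$ is a collection $\mathcal B$ of pairs $(b_+,b_-)$ of disjoint sets with the following property. Whenever $X,Y\in\mathcal M$ and $e\in X\setminus Y$, some pair in $\mathcal B$ satisfies

$$e\in b_-\subseteq X\setminus Y,\qquad b_+\subseteq Y\setminus X,\qquad(X\setminus b_-)\cup b_+\in\mathcal M,\qquad(Y\setminus b_+)\cup b_-\in\mathcal M.$$

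The number $\mathrm{width}(\mathcal M)$ is the least $k\ge0$ for which some exchange class has $|b_+|+|b_-|\le k$ for all its pairs.

**Main result.** We prove Theorem 1 of [1] in the following explicit form.

**Theorem 1.** *Consider any instance as in Section 2 and any $\delta\in(0,1)$, and put $h=R^2\,\mathrm{width}(\mathcal M)^2\,\mathbf H$. With probability at least $1-\delta$, Algorithm 1 stops, outputs $M_*$, and satisfies*

$$T\le n+108\,h\log_+\!\left(\frac{324\,nh}{\delta}\right).\tag{3}$$

**Remarks.** The second term of Eq. (3) is the bound $O(h\log(nh/\delta))$ of [1]. The first term counts the initial pulls. It is suppressed in the statement in [1], but it arises there too on summing Eq. (72), and it is absorbed whenever $h\ge n$. It cannot be dropped in general: if $\mathcal M$ consists of the singletons and $w=(2R\sqrt n,0,\dots,0)$, then $h=1$ while $T\ge n$.

Our proof also covers two points that [1] passes over: the sample counts $T_t(e)$ are random, and $T$ is not known in advance to be finite.

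## References

[1] Anonymous. Pure exploration of combinatorial bandits. Manuscript.

[2] Shouyuan Chen, Tian Lin, Irwin King, Michael R. Lyu, and Wei Chen. Combinatorial pure exploration of multi-armed bandits. In *NIPS*, 2014.

[3] Tongyi Cao and Akshay Krishnamurthy. Disagreement-based combinatorial pure exploration: Sample complexity bounds and an efficient algorithm. arXiv:1711.08018.

[4] Victor Gabillon, Mohammad Ghavamzadeh, and Alessandro Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. In *NIPS*, 2012.

[5] Weiran Huang, Jungseul Ok, Liang Li, and Wei Chen. Combinatorial pure exploration with continuous and separable reward functions and its applications. In *IJCAI*, 2018. Extended version: arXiv:1805.01685.

[6] Haotian Jiang, Jian Li, and Mingda Qiao. Practical algorithms for best-K identification in multi-armed bandits. arXiv:1705.06894.

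[7] Shivaram Kalyanakrishnan, Ambuj Tewari, Peter Auer, and Peter Stone. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

## A Proof of Main Result

This section contains the complete proof of Theorem 1. Throughout, $k=\mathrm{width}(\mathcal M)$.

### A.1 Preparatory Lemma

We first rewrite the definition of width in terms of flips.

**Lemma 1.** *Let $X,Y\in\mathcal M$ and $e\in X\triangle Y$. There is a set $b\subseteq X\triangle Y$ with $e\in b$ and $|b|\le k$ such that $X\triangle b$ and $Y\triangle b$ are feasible and*

$$v(Y)-v(Y\triangle b)=v(X\triangle b)-v(X)\qquad\text{for all }v\in\mathbb R^n.\tag{4}$$

*Proof.* The statement is symmetric in $X$ and $Y$, so assume $e\in X\setminus Y$. Take $b=b_+\cup b_-$, where $(b_+,b_-)$ is the pair supplied by an exchange class of width $k$. Eq. (4) holds because the flip moves each arm of $b$ from one of the two sets to the other. □

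### A.2 Confidence Intervals

Let $\xi$ be the event that $|\bar w_t(i)-w(i)|\le\mathrm{rad}_t(i)$ for every arm $i$ and every round $t$ that the algorithm reaches. Its probability is bounded by the standard union bound over sample sizes.

**Lemma 2.** $\Pr[\xi]\ge1-\delta$.

*Proof.* Draw an infinite sequence of rewards for each arm in advance, and let $\hat w_m(i)$ be the average of the first $m$ rewards of arm $i$. The Chernoff bound with $\lambda=x/R^2$ gives $\Pr[|\hat w_m(i)-w(i)|>x]\le2\exp(-mx^2/(2R^2))$ for $x>0$. Hence

$$\Pr\left[\exists\,i,m:\ |\hat w_m(i)-w(i)|>R\sqrt{\frac{2\log(4nm^2/\delta)}{m}}\right]\le n\sum_{m\ge1}\frac{\delta}{2nm^2}<\delta.$$

Outside this event, $\xi$ follows by taking $m=T_t(i)$ and using $T_t(i)\le t$. □

### A.3 Main Lemmas

The next lemma says that the adjusted rewards never underestimate the gain from a flip away from $M_t$. Only flips back towards $M_t$ incur an error.

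**Lemma 3.** *On the event $\xi$, for every round $t$ and all $X,b\subseteq[n]$,*

$$w(X\triangle b)-w(X)\le\tilde w_t(X\triangle b)-\tilde w_t(X)+2\,\mathrm{rad}_t\big(b\cap(X\triangle M_t)\big).$$

*Proof.* Both sides are sums over the arms of $b$, so it suffices to take $b=\{i\}$. If $i\in X\triangle M_t$, the claim follows from $|\tilde w_t(i)-w(i)|\le2\,\mathrm{rad}_t(i)$. Otherwise, the flip either adds an arm outside $M_t$, for which $w(i)\le\tilde w_t(i)$, or removes an arm of $M_t$, for which $-w(i)\le-\tilde w_t(i)$. □

**Lemma 4.** *On the event $\xi$, if arm $e$ is pulled in round $t$, then $\Delta_e\le3k\,\mathrm{rad}_t(e)$.*

*Proof.* We drop the subscript $t$ and put $r=\mathrm{rad}(e)$. By the sampling rule, $e\in M\triangle\tilde M$, and every arm of $M\triangle\tilde M$ has radius at most $r$.

Let $c\subseteq M\triangle\tilde M$ be the set given by Lemma 1 for $M$, $\tilde M$ and $e$. Then

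$$\tilde w(\tilde M)-\tilde w(\tilde M\triangle c)=\tilde w(M\triangle c)-\tilde w(M)=\bar w(M\triangle c)-\bar w(M)+\mathrm{rad}(c)\le kr,\tag{5}$$

where the equalities use Eq. (4) and the definition of $\tilde w$, and the inequality holds because $M$ maximizes $\bar w$ and $|c|\le k$.

The feasible sets $\tilde M$ and $\tilde M\triangle c$ disagree on $e$, so one of them disagrees with $M_*$ on $e$. Call it $X$. Whichever it is, we have $X\triangle M\subseteq M\triangle\tilde M$ and, by Eq. (5), $\tilde w(\tilde M)-\tilde w(X)\le kr$.

Let $b$ be the set given by Lemma 1 for $X$, $M_*$ and $e$. Then

$$
\begin{aligned}
\Delta_e&\le w(M_*)-w(M_*\triangle b)=w(X\triangle b)-w(X)&&(6)\\
&\le\tilde w(X\triangle b)-\tilde w(X)+2kr&&(7)\\
&\le\tilde w(\tilde M)-\tilde w(X)+2kr\le3kr,&&(8)
\end{aligned}
$$

where Eq. (6) follows from Eqs. (2) and (4), since $M_*\triangle b$ is feasible and $e\in b$; Eq. (7) follows from Lemma 3, since $|b|\le k$ and the arms of $X\triangle M$ have radius at most $r$; and Eq. (8) holds since $X\triangle b$ is feasible and $\tilde M$ maximizes $\tilde w$. □

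### A.4 Proof of Theorem 1

We repeat the statement before assembling the proof.

**Theorem 1.** *Consider any instance as in Section 2 and any $\delta\in(0,1)$, and put $h=R^2k^2\mathbf H$. With probability at least $1-\delta$, Algorithm 1 stops, outputs $M_*$, and satisfies $T\le n+108\,h\log_+(324\,nh/\delta)$.*

*Proof.* By Lemma 2, it suffices to argue on the event $\xi$.

**Correctness.** Suppose that the algorithm stops in round $t$. Lemma 3 with $X=M_t$ and $b=M_t\triangle M_*$ gives

$$w(M_*)-w(M_t)\le\tilde w_t(M_*)-\tilde w_t(M_t)\le\tilde w_t(\tilde M_t)-\tilde w_t(M_t)=0.$$

Since the optimum is unique, $\mathsf{Out}=M_t=M_*$.

**Number of pulls.** Suppose that the algorithm reaches round $t=n+s$ with $s\ge1$. For every arm $e$,

$$T_t(e)-1\le18R^2k^2\Delta_e^{-2}\log(4nt^2/\delta).\tag{9}$$

This is trivial if $T_t(e)=1$. Otherwise, it follows from Lemma 4 and Eq. (1) at the last round $\tau<t$ in which $e$ was pulled, because $T_\tau(e)=T_t(e)-1$.

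Summing Eq. (9) over the arms gives $s\le18h\log(4nt^2/\delta)$, and in particular $h>0$. Since $t\le2ns$, we have $4nt^2/\delta\le(3ns/\delta)^3$. Using $\log x\le x$, we obtain

$$s\le54h\log\frac{3ns}{\delta}=54h\log\frac{324nh}{\delta}+54h\log\frac{s}{108h}\le54h\log\frac{324nh}{\delta}+\frac s2.$$

Thus every round $n+s$ that is reached satisfies $s\le108\,h\log_+(324\,nh/\delta)$. The algorithm therefore stops, and Eq. (3) holds. □
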